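# A Short Proof of the Correct Sample Bound for Pricing in Data-Augmented AutoML Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML marketplace can sell models by posting a price for each of $k$ performance levels. The main pricing theorem of Han et al. states that a mixed integer linear program learns an $\epsilon$-optimal price curve, with probability $1-2\delta$, from $b^2\ln(1/\delta)/(2\epsilon^2)$ sampled search trajectories, where $b$ bounds all valuations. That statement is false, so it cannot be proved at its printed strength. We show that no sample size independent of $k$ suffices, for any algorithm, even with two buyer types and two periods. We then give a short proof that $O\big(b^2(k+\ln(1/\delta))/\epsilon^2\big)$ samples suffice for their program, and show that this is optimal up to a universal constant. The proof replaces the cell counting of earlier pricing analyses by one linear dependence, and saves a factor $\log k$.

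## 1 Introduction

A buyer of machine learning services cares about the quality of the model she receives. Han et al. [1] design a market on this principle. The platform searches over datasets and models, reports a sequence of performance metrics, and charges a posted price for the metric the buyer selects. It sets these prices by maximizing revenue on a sample of past searches, using a mixed integer linear program (MILP).

Two analyses bear on how large that sample must be. (i) Theorem 4.2 of [1] claims a bound independent of the number $k$ of metrics. Its proof applies Hoeffding's inequality to the learned curve, which depends on the sample, so the inequality does not apply. (ii) The theory of Balcan, Sandholm and Vitercik [2] gives a valid bound with a factor $k\log k$, by way of hyperplane arrangements and pseudo-dimension. What is the correct bound, and how directly can it be proved?

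Our approach is to ask only whether a buyer pays more than a given threshold. After exponentiating her values, the answer is the sign of a linear form in $k+1$ variables. These events therefore have VC dimension at most $k+1$, and revenue is the integral of their probabilities. The resulting guarantee has three properties: i) it holds for every optimal solution of the MILP, including those at which buyers are indifferent; ii) it does not depend on the horizon or the number of buyer types; iii) its dependence on $b$, $k$, $\epsilon$ and $\delta$ is optimal.

In summary, we refute the theorem as printed (Proposition 5.1), prove a corrected version for the same market (Theorem 4.1), and show that only its constants can be improved (Theorem 5.2).

## 2 Related Work

**Pricing from Samples.** Learning-theoretic guarantees for prices go back to Balcan, Blum, Hartline and Mansour [3]. Morgenstern and Roughgarden [4] bound the pseudo-dimension of item pricing by counting allocations and then analyzing revenue with the allocation fixed.

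The simplest earlier route we know to a nearly optimal guarantee for this MILP is [2]. It partitions price space into cells on which revenue is linear, overlays the partitions of all samples, subdivides the cells again, and counts them. For one unit-demand buyer this yields pseudo-dimension $O(k\log k)$, to which a uniform convergence theorem for real-valued functions is applied. Our proof needs no partition or cell count, and uses uniform convergence only for sets.

Teng and Wang [5] prove that $\widetilde\Theta(k/\epsilon^2)$ samples are necessary and sufficient when item values in $[0,1]$ are independent. Their lower bound perturbs the value distribution. Here that distribution is known, so ours perturbs only the search process.

**Techniques.** Exponentiating coordinates to turn a maximum into a sum is how Gaubert and Meunier [6] prove the max-plus Radon theorem. The resulting VC bound for tropical hyperplanes is credited to Jaggi, Katz and Wagner in [7]. Our Lemma A.2 adapts this idea to payments, with a second scale to resolve ties. Its weights are those of a logit choice model.

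The other tools are classical: the VC bound from linear dependence and the chaining argument [8], integration over level sets as used for VC-major classes [9], and the methods of Assouad and Le Cam [10]. Our contributions are their application to this pricing problem and the hard market of Section 5.

## 3 The Market and Its Pricing Problem

**Setup.** We use the model of [1]. There are a set $Q$ of $k$ metrics and a finite set $\Theta$ of buyer types with prior $\mu$. Type $\theta$ has value $v^\theta(q)\in[0,b]$ for metric $q$. A search produces a random trajectory $s=(q_1,\dots,q_T)$. In [1] this is a Markov chain, but our upper bound allows any law. A *task* is a pair $\omega=(\theta,s)$, and a *price curve* is a vector $x\in\mathbb R_+^Q$.

**Buyer Payments.** As in the proof in [1], negligible discovery cost means that the buyer sees the whole trajectory and then maximizes her surplus $v^\theta(q)-x(q)$. Purchase is voluntary, so we adjoin to every trajectory an option $\bot$ with $v^\theta(\bot)=x(\bot)=0$. Ties go to the higher price, as they do in the MILP. The payment is

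$$
r_x(\theta,s)=\max\Big\{x(q):\ q\in\operatorname*{argmax}_{q'\in s}\big(v^\theta(q')-x(q')\big)\Big\}\in[0,b].
$$

The revenue of $x$ is $R(x)=\mathbb E\,r_x(\omega)$, and its *loss* is $\sup_{x'}R(x')-R(x)$.

**Sampling.** The main text of [1] samples trajectories, while its appendix samples whole tasks. We cover both.

- *Trajectory samples.* Type and trajectory are independent, and $\mu$ is known. From i.i.d. $s_1,\dots,s_m$ we form $\widehat R(x)=\frac1m\sum_i\sum_\theta\mu(\theta)\,r_x(\theta,s_i)$.
- *Task samples.* Tasks have an arbitrary law. From i.i.d. $\omega_1,\dots,\omega_m$ we form $\widehat R(x)=\frac1m\sum_i r_x(\omega_i)$.

In both cases $\widehat R(x)=\sum_\omega w(\omega)r_x(\omega)$ for known weights $w\ge0$ that sum to one.

**The Claim Under Study.** Theorem 4.2 of [1] asserts that with

$$
m_0=\frac{b^2\ln(1/\delta)}{2\epsilon^2}
$$

samples, the curve computed by the MILP has loss at most $\epsilon$ with probability at least $1-2\delta$.

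## 4 Learning a Near-Optimal Price Curve

This section states the corrected guarantee and the idea behind it.

**Theorem 4.1.** *Let $\delta\in(0,1)$. Under either sampling scheme, with probability at least $1-\delta$, every optimal price curve $\hat x$ of program (1) has loss at most*

$$
22\,b\sqrt{\frac{k+1}{m}}+b\sqrt{\frac{2\ln(1/\delta)}{m}}.
$$

*In particular, the loss is at most $\epsilon$ once $m\ge (b/\epsilon)^2\big(22\sqrt{k+1}+\sqrt{2\ln(1/\delta)}\big)^2$.*

In the program, $M\ge2b$ is a constant and each $a_\omega$ is a real variable. The constraints range over tasks $\omega=(\theta,s)$ of positive weight and options $q\in s$.

$$
\begin{aligned}
\max\quad&\sum_\omega w(\omega)\sum_{q\in s}y_{\omega q}\\
\text{s.t.}\quad&0\le a_\omega-\big(v^\theta(q)-x(q)\big)\le M(1-z_{\omega q}),\qquad \sum_{q\in s}z_{\omega q}=1,\\
&x(q)-M(1-z_{\omega q})\le y_{\omega q}\le x(q),\qquad 0\le y_{\omega q}\le Mz_{\omega q},\\
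&x\ge0,\qquad x(\bot)=0,\qquad z_{\omega q}\in\{0,1\}.
\end{aligned}\tag{1}
$$

This is the MILP of [1] with the option $\bot$ made explicit. Without that option it would force a purchase and could charge $M$ for everything.

At $m=m_0$, the second term of the bound equals $2\epsilon$, which is the error at which the calculation in [1] ends. The first term is the cost of fitting $k$ prices to the sample, which that calculation omits. For fixed $k$ and $\delta\le1/2$, we recover the claimed sample size up to a constant factor.

The full proof is in Appendix A. Its core is that, for all large $\beta$,

$$
r_x(\theta,s)>t\iff\sum_{q\in s}\pm\, e^{(\beta-\beta^2)x(q)}\cdot e^{\beta^2v^\theta(q)}>0,
$$

where the sign is $+$ exactly when $x(q)>t$. In each term, one factor depends only on $(x,t)$ and the other only on the task. The sum is therefore an inner product in $\mathbb R^{k+1}$.

## 5 Showing That the Number of Metrics Matters

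A *learning rule* is any map, possibly randomized, from $m$ samples to a price curve. It may know the valuations and the prior, but it learns about the transitions only from the samples. The MILP is such a rule, with or without $\bot$, and however it selects among optimal solutions.

Both results below hold under either sampling scheme. They use a two-period Markov chain and two equally likely types with nondecreasing valuations.

**Proposition 5.1.** *For every $m\ge1$ and every learning rule, there is a market with $k=10m$ metrics in which the rule has loss at least $b/15$ with probability at least $1/2$.*

Hence Theorem 4.2 of [1] fails for every $\epsilon<b/15$ and $\delta<1/4$. For example, $\epsilon=b/20$ and $\delta=e^{-2}$ give $m_0=400$ and a claimed failure probability below $0.28$. With $4000$ metrics the failure probability can be at least $0.5$. The example needs many metrics and says nothing against the experiments in [1].

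**Theorem 5.2.** *Let $k\ge2$, $0<\epsilon\le b/384$ and $0<\delta\le1/16$. Suppose a learning rule has loss at most $\epsilon$ with probability at least $1-\delta$ in every market with $k$ metrics and values in $[0,b]$. Then*

$$
m\ge\Big(\frac{b}{384\,\epsilon}\Big)^2\max\big\{\lfloor k/2\rfloor,\ \ln(1/\delta)\big\}.
$$

Both proofs are in Appendix B. The market consists of many small blocks, and the best price in a block depends on whether the search there is more likely to improve or to stall.

## 6 Conclusion

The MILP of [1] learns an $\epsilon$-optimal price curve from $O\big(b^2(k+\ln(1/\delta))/\epsilon^2\big)$ samples, and no method improves on this by more than a constant factor in the worst case. The program is thus statistically optimal, although its stated guarantee omits a necessary term. We have not optimized the constants.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

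A family of sets *shatters* a finite set if it cuts out all of its subsets. Its *VC dimension* is the largest size of a shattered set. We use two textbook inequalities.

**VC inequality** [11, §8.3]. Let $\mathcal A$ be a nonempty family of events of VC dimension at most $d$, with $d\ge1$, in a finite probability space with law $P$. The empirical law $\widehat P$ of $m$ i.i.d. samples satisfies

$$
\mathbb E\max_{A\in\mathcal A}\big(\widehat P(A)-P(A)\big)\le22\sqrt{d/m}.\tag{2}
$$

Section A.2 verifies the constant.

**McDiarmid's inequality** [12]. Let $Z$ be a function of $m$ independent variables such that changing any one of them changes $Z$ by at most $\Delta$. Then $Z\le\mathbb EZ+\Delta\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.

The first lemma is the standard verification of the program, as in [1].

**Lemma A.1.** *Program (1) has an optimal solution, and every optimal $\hat x$ maximizes $\widehat R$ over $\mathbb R_+^Q$.*

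*Proof.* In any feasible solution, $z$ selects a surplus maximizer and $y_{\omega q}=x(q)z_{\omega q}$. So the objective is at most $\widehat R(x)\le b$. For $x\in[0,b]^Q$, surpluses differ by at most $2b\le M$, so the buyers' actual choices are feasible and give objective $\widehat R(x)$.

Capping prices at $b$ never lowers a payment. The affected options had negative surplus and still have nonpositive surplus, so the old choice remains a maximizer at its old price. The value of (1) is therefore $\sup\widehat R$. It is attained because each of the finitely many choices of $z$ leaves a linear program with bounded objective. ∎

Taking $w$ to be the true law of tasks shows that $R$ also has a maximizer $x^*$.

**Lemma A.2.** *The events $A_{x,t}=\{\omega:r_x(\omega)>t\}$, for $x\in\mathbb R_+^Q$ and $t\ge0$, have VC dimension at most $k+1$.*

*Proof.* For $\beta>0$ and $\omega=(\theta,s)$, define vectors indexed by $Q\cup\{\bot\}$:

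$$
\phi(\omega)_q=\mathbf 1[q\in s]\,e^{\beta^2v^\theta(q)},\qquad u(x,t)_q=\pm\,e^{(\beta-\beta^2)x(q)},
$$

with sign $+$ exactly when $x(q)>t$. Then

$$
\langle u(x,t),\phi(\omega)\rangle=\sum_{q\in s}\pm\exp\Big(\beta^2\big(v^\theta(q)-x(q)\big)+\beta x(q)\Big).
$$

Divide by the magnitude of the term for the buyer's choice, and let $\beta\to\infty$. Terms with smaller surplus tend to zero, as do terms with equal surplus and lower price. The remaining terms have price $r_x(\omega)$, so they all equal $+1$ if $\omega\in A_{x,t}$ and all equal $-1$ otherwise. For large $\beta$, the inner product is thus positive if $\omega\in A_{x,t}$ and negative otherwise.

Suppose $\omega_1,\dots,\omega_{k+2}$ are shattered. Fix one pair $(x,t)$ for each subset, and one $\beta$ large enough for these finitely many pairs and tasks. The vectors $\phi(\omega_i)$ lie in $\mathbb R^{k+1}$, so $\sum_i\lambda_i\phi(\omega_i)=0$ for some $\lambda\ne0$. The pair that cuts out $\{\omega_i:\lambda_i>0\}$ gives

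$$
0=\sum_i\lambda_i\langle u(x,t),\phi(\omega_i)\rangle>0,
$$

a contradiction. ∎

*Proof of Theorem 4.1.* Put $D=\widehat R-R$. For task samples, the identity $r_x=\int_0^b\mathbf 1_{A_{x,t}}\,dt$ gives

$$
D(x)=\int_0^b(\widehat P-P)(A_{x,t})\,dt\le b\max_{x',t}\,(\widehat P-P)(A_{x',t}).
$$

By Lemma A.2 and (2),

$$
\mathbb E\sup_xD(x)\le22\,b\sqrt{(k+1)/m}.\tag{3}
$$

For trajectory samples, apply (3) to the i.i.d. tasks $(\theta,s_1),\dots,(\theta,s_m)$ for each fixed $\theta$, and average over $\mu$. A supremum of averages is at most the average of the suprema, so (3) holds again.

Let $Z=\sup_xD(x)-D(x^*)$. By Lemma A.1, every optimal $\hat x$ satisfies

$$
R(x^*)-R(\hat x)\le D(\hat x)-D(x^*)\le Z.
$$

Since $\mathbb ED(x^*)=0$, inequality (3) bounds $\mathbb EZ$. Changing one sample changes each $D(x)$ by at most $b/m$, and hence changes $Z$ by at most $2b/m$. McDiarmid's inequality now gives the theorem. ∎

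### A.2 The Constant in the VC Inequality

For completeness we reproduce Dudley's argument [8] with explicit constants. It uses two elementary facts [13].

- *Sauer's lemma.* A family of VC dimension at most $d$ has at most $(eL/d)^d$ patterns on any list of $L\ge d$ points.
- *Massart's lemma.* For $N$ vectors $h$ of Euclidean norm at most $\rho$ and independent uniform signs $\sigma$, we have $\mathbb E\max_h\langle\sigma,h\rangle\le\rho\sqrt{2\ln N}$.

Let $H\subseteq\{0,1\}^m$ be the set of patterns of $\mathcal A$ on the sample. Comparing with an independent sample and swapping pairs at random bounds the left side of (2) by $\frac2m\mathbb E\max_{h\in H}\langle\sigma,h\rangle$. Fix the sample. For $j\ge0$, let $H_j\subseteq H$ be a maximal set with pairwise Hamming distances greater than $4^{-j}m$. Then $H_0$ is a singleton, and $H_j=H$ for large $j$.

For $j\ge1$, write $|H_j|=e^{\alpha d}$. We claim that $\alpha\le7j$, and may assume $\alpha\ge1$. Draw $L=\lceil2\cdot4^j\alpha d\rceil$ independent uniform coordinates. Two distinct members of $H_j$ agree on all of them with probability at most $e^{-4^{-j}L}\le|H_j|^{-2}$, so some draw separates every pair. Sauer's lemma gives

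$$
e^\alpha\le eL/d\le3\cdot4^j\,e\alpha\le6\cdot4^je^{\alpha/2}.
$$

Hence $\alpha\le2\ln(6\cdot4^j)\le7j$.

By maximality, each member of $H_j$ is within Euclidean distance $2^{1-j}\sqrt m$ of a member of $H_{j-1}$. Apply Massart's lemma to these $|H_j|$ differences and sum over $j$:

$$
\mathbb E_\sigma\max_{h\in H}\langle\sigma,h\rangle\le\sum_{j\ge1}2^{1-j}\sqrt{14\,jdm}\le\sqrt{112\,dm}<11\sqrt{dm}.
$$

Here $\sum_j2^{-j}\sqrt j\le\sqrt2$ by Jensen's inequality. This proves (2). ∎

## B Proofs for Section 5

By scaling, take $b=3$. Let $Q=\{\ell_1<\dots<\ell_K<h_1<\dots<h_K\}$. There are two equally likely types, independent of the trajectory, with the following values.

| | each $\ell_j$ | each $h_j$ |
|---|---|---|
| Type 1 | 3 | 3 |
| Type 2 | 2 | 3 |

The first metric is $\ell_j$ for a uniformly random *block* $j$. The second is $h_j$ with probability $p_j$, and is $\ell_j$ otherwise. Sampled types carry no information about $p$, so we may treat them as part of the rule's randomness.

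Call block $j$ *cheap* if $x(\ell_j)\le2$ and *expensive* otherwise. Call it *mispriced* if it is cheap with $p_j>1/2$, or expensive with $p_j<1/2$.

**Lemma B.1.** *Every curve has loss at least $\frac1K\sum_{j\text{ mispriced}}|p_j-\frac12|$.*

*Proof.* Condition on block $j$. If it is cheap, type 1 pays at most $2$. Type 2 pays at most $3$ when $h_j$ appears and at most $2$ otherwise. The revenue is at most $2+p_j/2$, and the prices $(x(\ell_j),x(h_j))=(2,3)$ attain this.

If it is expensive, type 2 pays nothing unless $h_j$ appears. The revenue is at most $3/2+3p_j/2$, and the prices $(3,3)$ attain this.

The second value minus the first is $p_j-1/2$. Different blocks share no metrics, so an optimal curve attains the larger value in every block. ∎

The lemma does not depend on the tie-breaking rule. Under any rule, the prices $(2-\eta,3-2\eta)$ and $(3-\eta,3-\eta)$ approach the two values as $\eta\downarrow0$.

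### B.1 Proof of Proposition 5.1

Take $K=5m$ and draw $p$ uniformly from $\{0,1\}^K$. Condition on the sample and the rule's output. At least $4m$ blocks are unobserved, and their $p_j$ remain independent fair bits. By symmetry, with probability at least $1/2$, at least half of these blocks are mispriced. Lemma B.1 then gives loss at least

$$
\frac{2m}{5m}\cdot\frac12=\frac15=\frac b{15}.
$$

The probability bound holds on average over $p$, so it holds for some fixed $p$. ∎

### B.2 Proof of Theorem 5.2

Take $K=\lfloor k/2\rfloor$, adding an unreachable metric if $k$ is odd. Put $\gamma=32\epsilon\le1/4$ and $p_j=\frac12+\gamma\sigma_j$, where $\sigma\in\{\pm1\}^K$. Let $W$ be the fraction of blocks that the rule misprices. By Lemma B.1 the loss is at least $\gamma W$. So for every $\sigma$,

$$
\Pr[W>1/32]\le\delta,\qquad \mathbb EW\le1/32+\delta<1/8.\tag{4}
$$

We use Le Cam's testing bound. Suppose two laws $P,P'$ have affinity $\rho=\sum\sqrt{PP'}$. The two error probabilities of any test based on $m$ samples sum to at least

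$$
\sum\min(P^{\otimes m},P'^{\otimes m})\ge\tfrac12\rho^{2m}.\tag{5}
$$

The last inequality is Cauchy–Schwarz applied to $\rho^m=\sum\sqrt{\min\cdot\max}$, using $\sum\max\le2$.

**Dependence on $k$.** If two sign vectors differ only at $j$, their trajectory laws have affinity

$$
\rho=1-\frac{1-\sqrt{1-4\gamma^2}}{K}\ge1-\frac{4\gamma^2}K.
$$

Apply (5) to the test that asks whether block $j$ is expensive. Averaging over $j$ and uniform $\sigma$, and using Bernoulli's inequality, gives $\mathbb EW\ge\frac14(1-8m\gamma^2/K)$. By (4), $m\ge K/(16\gamma^2)$.

**Dependence on $\delta$.** The all-plus and all-minus sign vectors have $\rho^2=1-4\gamma^2\ge e^{-8\gamma^2}$. By (4), asking whether most blocks are expensive distinguishes them with error at most $\delta$ under each. So (5) gives $2\delta\ge\frac12e^{-8m\gamma^2}$. Since $\delta\le1/16$,

$$
m\ge\frac{\ln(1/(4\delta))}{8\gamma^2}\ge\frac{\ln(1/\delta)}{16\gamma^2}.
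$$

Substituting $4\gamma=384\,\epsilon/b$ into the two bounds proves the theorem. ∎
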